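\documentclass[11pt]{article}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\wcf}{w^{\mathrm{cf}}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\title{Three Adversary Regimes from Two Exponentials:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training can change the way a model responds to additional data.
For a Gaussian mixture with linear loss, Min, Chen and Karbasi identified a
weak, a medium and a strong adversary regime, in which the generalization error
respectively decreases, double descends, and eventually increases with the
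sample size. We give a one-page proof of their theorem for the closed-form
classifier that they analyze. The sign of the slope of the learning curve is
found by comparing a sum of two exponentials with $1$, and each regime takes one
elementary inequality. The proof yields explicit constants and shows that the
double descent curve has exactly two turning points. We also point out that the
closed form is not the minimizer of the robust training loss, although the
original statement identifies the two. For the exact minimizer that statement
is false at the boundary of the strong regime, and the medium regime has no
increasing stage. We prove a corrected version for this classifier as well.
\end{abstract}

\section{Introduction}\label{sec:intro}

Adversarial training protects a model against small perturbations of its input
\cite{goodfellow,madry}, and the protection may cost accuracy on clean data
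\cite{tsipras}. One would hope to recover this accuracy by collecting more
samples. Min, Chen and Karbasi \cite{mck} examined this hope for linear
classification of a Gaussian mixture. According to their main theorem
\cite[Theorem~1]{mck}, the outcome depends on the ratio of the perturbation
radius to the signal. More data always helps when the ratio is small, hurts
during an intermediate stage when it is slightly below one, and eventually hurts
forever when it is at least one.

Their proof starts from a closed form for the classifier and reduces the theorem
to the sign of a trinomial with real exponents. Most of the work lies in finding
this sign. It takes four lemmas, which use the first two derivatives of the
trinomial, locate its inflection point, count its critical points, pass to the
limit as the ratio tends to $0$ and to $1$, and split the strong regime into
three cases. We show that all of these steps can be avoided.

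\subsection{Our Contributions}

We factor out the middle term of the trinomial and keep the rescaled sample size
$t$ as the variable. In a coordinate where the ratio of radius to signal is $a$,
the error then has negative slope exactly when
\begin{equation}\label{eq:h}
  h_a(t)=(1+a)\,e^{-a(2+a)t}+(1-a)\,e^{a(2-a)t}
\end{equation}
exceeds $1$. The regimes can be read off from this expression.
\begin{itemize}
  \item \textbf{Weak adversary} ($a\le 2/3$). The AM--GM inequality gives
  $h_a>1$.
  \item \textbf{Medium adversary} ($3/4<a<1$). The function $h_a$ is convex,
  starts at $2$, is below $1$ at $t=\log 2$, and tends to infinity. So it
  crosses $1$ exactly twice.
  \item \textbf{Strong adversary} ($a\ge 1$). The second term is nonpositive,
  and the first is below $1$ once $t\ge 1/3$.
\end{itemize}
This proves all three assertions of \cite[Theorem~1]{mck}, in every dimension,
for the learning curve computed in that paper (Theorem~\ref{thm:main}).

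One qualification is necessary. The statement in \cite{mck} defines the
classifier as the minimizer of the robust training loss, while its proof uses a
closed form that differs from this minimizer with positive probability. Read
literally, the statement has a counterexample, so it cannot be proved without a
change. Theorem~\ref{thm:main} keeps the conclusions and takes the closed form as
the definition. Theorem~\ref{thm:exact} keeps the minimizer and corrects the
conclusions.

\section{Related Work}

The closest work is \cite{mck}, which contains the only proof of the three
regimes that we know. We follow it in writing the error through the error
function and in differentiating with respect to a real sample size. Our
simplification is in the sign analysis that comes next. The closed form is quoted
in \cite{mck} from Chen, Min, Zhang and Karbasi \cite[Lemma~10]{cmzk}, who study
the gap between the errors of the robust and standard classifiers. The slope of
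that gap involves the same exponentials, with $h_a$ compared with $2$ instead of
$1$, so we claim no novelty for the function $h_a$ itself. Dividing an
exponential sum by one of its exponentials is also a classical device, familiar
from Laguerre's extension of Descartes' rule of signs \cite{jameson}. We do not
need the rule.

It is well known that an $\ell_\infty$ adversary acts on a linear model as an
$\ell_1$ penalty \cite{goodfellow,yin}, and that optimal robust linear
classifiers for Gaussian data give zero weight to weak features
\cite{tsipras,dobriban}. Our formula for the exact minimizer is an instance of
these facts, but we are not aware of an earlier account of its consequences for
\cite[Theorem~1]{mck}. In related Gaussian models, Schmidt et al.\
\cite{schmidt} study the sample complexity of robust learning, and Hayes
\cite{hayes} studies gradient descent on the robust linear loss. None of these
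results is assumed in our proofs.

\section{Preliminaries}\label{sec:prelim}

The label $y$ is uniform on $\{\pm1\}$ and $x\mid y\sim\cN(y\mu,\Sigma)$, with
$\mu(j)\ge0$, $\Sigma=\diag(\sigma^2(1),\dots,\sigma^2(d))$ and $\sigma(j)>0$.
A classifier is a vector $w$ with $\|w\|_\infty\le W$, where $W>0$, and its loss
is $-y\langle w,x\rangle$. If $w$ is trained on i.i.d.\ samples
$(x_i,y_i)_{i=1}^n$, its \emph{generalization error} is its expected loss on a
fresh unperturbed sample, which equals $-\E\langle w,\mu\rangle$. Coordinates
with $\mu(j)=0$ contribute nothing. We discard them, exclude the degenerate case
$\mu=0$, and so assume that every $\mu(j)$ is positive.

Put $u=\frac1n\sum_i y_ix_i$, so that $u\sim\cN(\mu,\Sigma/n)$. For a
perturbation radius $\eps>0$, the robust training loss is
\begin{equation}\label{eq:objective}
  \frac1n\sum_{i=1}^n\ \max_{\|\tilde x_i-x_i\|_\infty\le\eps}
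  \bigl(-y_i\langle w,\tilde x_i\rangle\bigr)
  =\sum_{j=1}^d\bigl(\eps|w(j)|-u(j)w(j)\bigr).
\end{equation}
Two classifiers must be distinguished.
\begin{itemize}
  \item The \emph{closed-form classifier} analyzed in \cite{mck} is
  \begin{equation}\label{eq:cf}
    \wcf_n=W\sign\bigl(u-\eps\sign(u)\bigr),
  \end{equation}
  with signs taken coordinatewise. We write $L_n$ for its generalization error.
  \item The \emph{exact minimizer} $w^*_n$ minimizes \eqref{eq:objective} over
  $\|w\|_\infty\le W$. We write $L^*_n$ for its generalization error.
\end{itemize}
They differ whenever $0<|u(j)|<\eps$ for some $j$. Indeed, the $j$th summand of
\eqref{eq:objective} then equals $W(\eps+|u(j)|)>0$ at $\wcf_n$, whereas it
vanishes at $w(j)=0$.

The closed form is nevertheless the result of one round of adversarial
training. Standard training returns $W\sign(u)$. The worst attack on this
classifier moves $x_i$ to $x_i-\eps y_i\sign(u)$, and standard training on the
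attacked sample returns \eqref{eq:cf}.

Both classifiers are functions of $u$, whose law makes sense for every real
$n>0$. This defines $L_n$ and $L_n^*$ for real $n>0$. With no data we use $w=0$,
so $L_0=L_0^*=0$. Whenever we compare the errors at $n$ and $n-1$, the index $n$
is a positive integer. Finally, set
\[
  a_j=\frac{\eps}{\mu(j)},\qquad c_j=\frac{\mu^2(j)}{2\sigma^2(j)},\qquad
  \erf(z)=\frac{2}{\sqrt\pi}\int_0^z e^{-s^2}\,ds .
\]

\section{Theoretical Results}

Section~\ref{sec:cf} states the three regimes for the closed-form classifier.
Section~\ref{sec:exact} describes what remains of them for the exact minimizer.

\subsection{The Closed-Form Classifier}\label{sec:cf}

\begin{theorem}[Proof in Appendix~\ref{app:main}]\label{thm:main}
Let $\delta_1=2/3$ and $\delta_2=3/4$. The generalization error of
\eqref{eq:cf} has the following properties.
\begin{enumerate}[label=(\alph*)]
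  \item For $0<\eps<\delta_1\min_j\mu(j)$, we have $L_n<L_{n-1}$ at every
  $n\ge1$.
  \item Suppose that $\delta_2\max_j\mu(j)<\eps<\min_j\mu(j)$ and that
  $\mu(j)/\sigma(j)$ does not depend on $j$. There are reals $0<n_-<n_+$ such
  that $n\mapsto L_n$ strictly decreases on $[0,n_-]$, strictly increases on
  $[n_-,n_+]$, and strictly decreases on $[n_+,\infty)$. In particular, the
  numbers
  \[
    N_1=n_-,\quad N_2=\lfloor n_-\rfloor+1,\quad
    N_3=\max\{\lceil n_+\rceil,\,N_2+1\},\quad N_4=N_3+1
  \]
  satisfy $N_1<N_2<N_3<N_4$ and
  \[
    L_n-L_{n-1}\ \begin{cases}
      <0 & \text{if } 0<n\le N_1,\\
      >0 & \text{if } N_2<n<N_3,\\
      <0 & \text{if } n\ge N_4.
    \end{cases}
  \]
  \item For $\eps\ge\max_j\mu(j)$, we have $L_n>L_{n-1}$ at every
  $n>N_5:=\lceil\max_j 1/(3c_j)\rceil$.
\end{enumerate}
\end{theorem}

The original statement asserts only that suitable $\delta_1$, $\delta_2$ and
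$N_1,\dots,N_5$ exist. Here $\delta_1$ and $\delta_2$ are explicit, $N_5$ does
not depend on $\eps$, and the three ranges in (b) cover all positive integers
except $N_2$ and $N_3$.

As in \cite{mck}, the first two ranges in (b) may contain no integer when the
signal-to-noise ratio is large, because both turns can occur before $n=1$. The
next bounds show that both ranges are long when this ratio is small.

\begin{cor}[Proof in Appendix~\ref{app:main}]\label{cor:length}
In Theorem~\ref{thm:main}(b), let $c$ be the common value of the $c_j$ and let
$\eta=1-\eps/\max_j\mu(j)\in(0,1/4)$. Then
\[
  \frac{\log2}{3c}<n_-<\frac{\log 2}{c},\qquad
  n_+>\frac1c\log\frac1{2\eta}.
\]
In particular, if all $\mu(j)$ equal $\mu_0$, then $N_3-N_2\to\infty$ as
$\eps\uparrow\mu_0$.
\end{cor}

For example, take $d=1$, $\mu=1$, $\sigma=2$ and $\eps=0.95$. Then
$1<n_-<6$ and $n_+>18$, so $L_n>L_{n-1}$ for $7\le n\le18$.

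\subsection{The Exact Minimizer}\label{sec:exact}

\begin{theorem}[Proof in Appendix~\ref{app:exact}]\label{thm:exact}
The minimizer of \eqref{eq:objective} is almost surely unique, and its
generalization error has the following properties.
\begin{enumerate}[label=(\roman*)]
  \item For $0<\eps\le\min_j\mu(j)$, we have $L^*_n<L^*_{n-1}$ at every
  $n\ge1$.
  \item For $\eps>\max_j\mu(j)$, we have $L^*_n>L^*_{n-1}$ at every
  sufficiently large $n$.
\end{enumerate}
\end{theorem}

This decides each part of \cite[Theorem~1]{mck} under its literal reading.
Part~(a) is true by (i). Part~(b) is true only in a degenerate sense: by (i), its
inequalities hold with $N_k=k$, and they fail whenever a positive integer lies
strictly between $N_2$ and $N_3$. Part~(c) is true for $\eps>\max_j\mu(j)$ by
(ii), but it can fail at equality. For $d=1$ and $\eps=\mu$ it predicts an
eventually increasing error, while (i) shows that the error decreases at every
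step.

\section{Conclusion}

The three regimes of the closed-form classifier come from comparing the sum
\eqref{eq:h} with a constant. In the medium regime the sum is convex, which
accounts for the two turning points. The increasing stage between them arises
because the closed form reverses the sign of a feature whose empirical signal is
smaller than the perturbation radius. The exact minimizer gives such a feature
zero weight, and its error decreases throughout that regime.

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:main} and
Corollary~\ref{cor:length}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $z\notin\{0,\pm\eps\}$ we have
$\sign(z-\eps\sign z)=\sign(z+\eps)+\sign(z-\eps)-\sign z$, since both sides are
odd, equal $-1$ on $(0,\eps)$, and equal $1$ on $(\eps,\infty)$. Also,
$u(j)\sim\cN(\mu(j),\sigma^2(j)/n)$ gives
\begin{equation}\label{eq:Esign}
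  \E\sign\bigl(u(j)+k\eps\bigr)=\erf\bigl((1+ka_j)\sqrt{c_jn}\bigr),
  \qquad k\in\{0,\pm1\}.
\end{equation}
Hence $L_n=W\sum_j\mu(j)\,G_{a_j}(c_jn)$ for all real $n\ge0$, where
\[
  G_a(t)=\erf(\sqrt t)-\erf\bigl((1+a)\sqrt t\bigr)-\erf\bigl((1-a)\sqrt t\bigr).
\]
This function is continuous on $[0,\infty)$. For $t>0$ we have
$\frac{d}{dt}\erf(b\sqrt t)=be^{-b^2t}/\sqrt{\pi t}$, and so
\begin{equation}\label{eq:slope}
  G_a'(t)=\frac{e^{-t}}{\sqrt{\pi t}}\bigl(1-h_a(t)\bigr),\qquad
  h_a(t)=(1+a)e^{-a(2+a)t}+(1-a)e^{a(2-a)t}.
\end{equation}

\medskip\noindent\textbf{(a)}
Let $0<a\le2/3$ and $z=e^{a(2-a)t}$. Using $2+a\le2(2-a)$ and then the AM--GM
inequality,
\[
  h_a(t)\ge\frac{1+a}{z^2}+\frac{1-a}{2}\,z+\frac{1-a}{2}\,z
  \ge3\left(\frac{(1-a^2)(1-a)}{4}\right)^{1/3}
  \ge\left(\frac54\right)^{1/3}>1 .
\]
Thus every $G_{a_j}$ is strictly decreasing, and so is $L_n$.

\medskip\noindent\textbf{(b)}
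All $c_j$ have the same value $c$. By \eqref{eq:slope}, $dL_n/dn$ has the sign of
$1-H(cn)$, where
\[
  H=\frac{\sum_j\mu(j)\,h_{a_j}}{\sum_j\mu(j)} .
\]
Since $0<a_j<1$, each $h_{a_j}$ is a positive combination of a decaying and a
growing exponential. So $H$ is strictly convex and tends to infinity, and
$H(0)=2$. For $3/4<a<1$ we have $a(2+a)>2$ and $a(2-a)<1$, whence
\begin{equation}\label{eq:upper}
  h_a(t)<2e^{-2t}+(1-a)e^{t}\qquad(t\ge0).
\end{equation}
At $t=\log2$ the right side is $\frac12+2(1-a)<1$, so $H(\log2)<1$. By strict
convexity, $H$ equals $1$ at exactly two points $0<t_-<\log2<t_+$, is below $1$
between them, and is above $1$ elsewhere. This gives the claimed shape with
$n_\pm=t_\pm/c$. For integers $n$ in the three stated ranges, the interval
$[n-1,n]$ lies in $[0,n_-]$, $[n_-,n_+]$ and $[n_+,\infty)$ respectively.

\medskip\noindent\textbf{(c)}
For $a\ge1$ and $t\ge1/3$, dropping the nonpositive second term gives
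$h_a(t)\le(1+a)e^{-a}<1$. Thus every $G_{a_j}$ is strictly increasing on
$[1/3,\infty)$. If $n>N_5$, then $c_j(n-1)\ge1/3$ for all $j$, and so
$L_n>L_{n-1}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:length}]
We have seen that $t_-<\log2$. For $0<a<1$ and $t>0$, both exponents in $h_a(t)$
exceed $-3t$. Hence $1=H(t_-)>2e^{-3t_-}$, which gives $t_->\frac13\log2$. At
$t=\log\frac1{2\eta}>\log2$, both terms on the right of \eqref{eq:upper} are at
most $1/2$ for every $a=a_j$, because $1-a_j\le\eta$. So $H(t)<1$ and $t<t_+$.
Finally, $N_3-N_2\ge n_+-n_--1>\frac1c\log\frac1{4\eta}-1$, which tends to
infinity as $\eta\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\begin{proof}
The objective \eqref{eq:objective} separates over the coordinates. Its $j$th
summand is at least $(\eps-|u(j)|)\,|w(j)|$, with equality exactly when
$u(j)w(j)\ge0$. Its unique minimizer on $[-W,W]$ is therefore $0$ if
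$|u(j)|<\eps$, and $W\sign(u(j))$ if $|u(j)|>\eps$. Thus, almost surely,
\[
  w_n^*(j)=\frac W2\bigl(\sign(u(j)+\eps)+\sign(u(j)-\eps)\bigr).
\]
By \eqref{eq:Esign}, $L_n^*=\frac W2\sum_j\mu(j)\,F_{a_j}(c_jn)$, where
\[
  F_a(t)=-\erf\bigl((1+a)\sqrt t\bigr)-\erf\bigl((1-a)\sqrt t\bigr).
\]
For $0<a\le1$, the first term is strictly decreasing in $t$ and the second is
nonincreasing. This proves (i). For $a>1$,
\[
  F_a'(t)=\frac{e^{-(a+1)^2t}}{\sqrt{\pi t}}\bigl((a-1)e^{4at}-(a+1)\bigr),
\]
which is positive for $t>\frac1{4a}\log\frac{a+1}{a-1}$. Applying this to each of
the finitely many coordinates proves (ii).
\end{proof}

\end{document}
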